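# A Short Proof of the Convergence of Fast Learning in ART1

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper concerns the ART1 neural network with fast learning, a small value of the parameter $L$, and enough category nodes. Georgiopoulos, Heileman, and Huang proved that when such a network is trained repeatedly on a list of nonconstant binary patterns, a pattern of size $l$ has a stable code after $l$ list presentations. We prove their theorem in full, directly from the rules of the network, by one short induction: a template created in the $n$th list presentation has size at least $n$.

## 1 Introduction

ART1 is the network of Carpenter and Grossberg (1987) that sorts binary patterns into recognition categories without supervision. Its speed of learning was studied by Georgiopoulos, Heileman, and Huang (1990). They assumed fast learning, a small parameter $L$, enough category nodes, and patterns that are neither all zeros nor all ones. Their theorem shows that a pattern with $l$ ones has direct access to a stable template once the input list has been presented $l$ times.

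The theorem has two assertions, one about mixed templates and one about direct access. The original proof carries both through a joint induction, with two cases for each. It also uses an order-of-search theorem quoted from Carpenter and Grossberg, a lemma on resets, and the fact that duplicate templates do not arise.

In this paper the induction is run on a single statement, which mentions neither mixed templates nor direct access: *templates created in list presentation $n$ or later have size at least $n$.* The 1990 paper records this as a byproduct of its proof (property P3). Our observation is that it can be proved first, in a few lines, if patterns are sorted by the match that vigilance demands of them instead of by their size. A pattern that demands more than $n$ matching components cannot create a template of size $n$ or less. A pattern that demands at most $n$ remains satisfied with the node it used in list presentation $n$, and so creates nothing afterward. Both assertions of the theorem then follow without further induction.

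Section 2 gives the model, an example, and the relation to earlier work. Section 3 contains the proofs, which quote no earlier lemma or theorem, and Section 4 concludes.

## 2 Model — Preliminaries

The network has an input layer $F_1$ with $M$ nodes and a category layer $F_2$. Its parameters are $L>1$ and the vigilance $\rho$, where $0<\rho\le 1$. We identify a binary vector with the set of positions of its ones, so that its *size* $|\cdot|$ is its cardinality. Each $F_2$ node holds such a set, called its *template*. A node is *uncommitted* until it first codes a pattern, and until then its template is $\{1,\dots,M\}$. All nodes start uncommitted.

A *list presentation* is one pass through the input list. The order of the patterns is arbitrary and may differ from pass to pass. The assumptions are those of Georgiopoulos et al. (1990):

**A1:** The network is fast learning ART1, under the hypotheses of section 18 of Carpenter and Grossberg (1987).

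**A2:** $(L-1)|I|\le 1$ for each pattern $I$ of the list.

**A3:** $1\le |I|\le M-1$ for each pattern $I$ of the list.

**A4:** $F_2$ is large enough that every presented pattern is coded by some node.

We use A1 only through the following standard rules, which describe what happens when a pattern $I$ is presented (see also Brito da Silva et al. 2019, section 2.1.1).

*Choice.* A committed node with template $V$ receives the bottom-up input

$$\frac{L\,|I\cap V|}{L-1+|V|}. \tag{2.1}$$

The initial bottom-up traces are at most $L/(L-1+M)$, so for an uncommitted node (2.1) is an upper bound on the input.

*Search.* Nodes are activated in order of decreasing input, with ties broken in any way. A node is reset if $|I\cap V|<\rho|I|$. The first node that is not reset *codes* $I$.

*Learning.* The template $V$ of the coding node is replaced by $I\cap V$. The other templates are unchanged.

Thus templates only shrink, and the template $U$ that $I$ leaves at its coding node satisfies

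$$U\subseteq I \qquad\text{and}\qquad |U|\ge\rho|I|. \tag{2.2}$$

In particular, no template is ever empty.

A template $V$ is a *subset template* of $I$ if $V\subseteq I$. Such a template belongs to a committed node, by A3, and it is unchanged when it codes $I$. When a template $V\not\subseteq I$ codes $I$, we say that $I$ *destroys* $V$ and *creates* the strictly smaller template $I\cap V$. This includes the case of an uncommitted node, and the case of a *mixed* template, which neither contains $I$ nor is contained in it. A template is *stable* if no later presentation can destroy it. The pattern $I$ has *direct access* to $V$ if the node holding $V$ is activated first and codes $I$.

An example of Georgiopoulos et al. (1990) shows what to expect. Take $\rho=1$ and $I_k=\{1,\dots,k\}$, and present the list in the order $I_{M-1},\dots,I_1$. Only templates containing $I_k$ can code $I_k$, and by (2.1) the smallest of them does. Suppose that list presentation $n\le M-1$ starts with the committed templates $I_1,\dots,I_{n-1}$. Then $I_{M-1}$ commits a new node, the following patterns cut its template down to $I_n$, and $I_{n-1},\dots,I_1$ are coded by their own copies. So the smallest template created in list presentation $n$ has size exactly $n$, and it is the final code of $I_n$. The bounds in Lemma 2 and Theorem 1 below are therefore attained.

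The closest later result is that of Georgiopoulos et al. (1991), who showed that for small $L$ a list with $m$ distinct pattern sizes is learned within $m$ list presentations. We recover this bound at the end of Section 3. The same authors (1992) showed that for certain large $L$ a list of $N$ patterns need not be learned in $N$ presentations, and Huang et al. (1995) studied the number of list presentations for Fuzzy ART. These three papers are cited from their abstracts. Our comparison of proofs is with the 1990 paper, which contains the only earlier proof of Theorem 1 known to us.

Several ingredients below are not new. Lemma 1 is a consequence of Theorem 7 of Carpenter and Grossberg (1987), although we prove it directly. The device of following the node that coded a pattern in an earlier list presentation is used in the 1990 proof. The idea that vigilance keeps this node acceptable is familiar for patterns of equal size, where it gives one-pass learning in Fuzzy ART with normalized inputs (Carpenter et al. 1991). The proof of Lemma 2 can be read as an iteration of that idea.

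## 3 Results

Assumptions A1–A4 are in force throughout this section. Two lemmas precede the theorem, and the first concerns a single presentation of a pattern.

**Lemma 1.** *Suppose that, when $I$ is presented, some template $U$ satisfies (2.2). Then $I$ has direct access to a largest subset template, and hence creates nothing.*

**Proof.** A subset template $V$ receives the input $L|V|/(L-1+|V|)$. This equals $1$ at $|V|=1$ and increases strictly with $|V|$. Any template $V\not\subseteq I$, committed or not, receives an input below $1$, because A2 gives

$$L\,|I\cap V|\;\le\;|I\cap V|+1\;\le\;|V|\;<\;L-1+|V|.$$

So the first node activated holds a largest subset template $V$. It is not reset, since $|I\cap V|=|V|\ge|U|\ge\rho|I|$. □

**Lemma 2.** *For each $n\ge1$, every template created in list presentations $\ge n$ has size at least $n$.*

**Proof.** For $n=1$ this holds because templates are nonempty. Assume it for $n$, and let $I$ be any pattern of the list.

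If $\rho|I|>n$, then by (2.2) every template that $I$ creates has size at least $n+1$.

If $\rho|I|\le n$, follow the node that codes $I$ in list presentation $n$. The template that $I$ leaves there satisfies (2.2). So does every template created at this node later: it lies in $I$ because templates only shrink, and its size is at least $n\ge\rho|I|$ by the induction hypothesis. By Lemma 1, $I$ creates nothing in list presentations $\ge n+1$. □

We can now prove the theorem of Georgiopoulos et al. (1990).

**Theorem 1.** *Let any list of binary patterns be presented repeatedly to ART1 under A1–A4, and let $x\ge2$. The following hold in list presentation $x$ and in all later ones.*

**T1:** *If a mixed template $V$ codes a pattern $I$ with $|I|\ge x$, then $|I\cap V|\ge x$.*

**T2:** *Every pattern $I$ with $|I|\le x-1$ has direct access to a stable template, created no later than list presentation $x-1$.*

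**Proof of T1.** The coding creates the template $I\cap V$, so $|I\cap V|\ge x$ by Lemma 2.

**Proof of T2.** Put $l=|I|$. Destroying a subset template of $I$ would create a template of size less than $l$. By Lemma 2, therefore, no subset template of $I$ is destroyed in list presentations $\ge l$.

In particular, the template that $I$ leaves in list presentation $l$ stays in place, and it satisfies (2.2). By Lemma 1, in each list presentation $\ge l+1$ the pattern $I$ has direct access to a subset template $V$. We have just seen that $V$ cannot be destroyed, so it is stable. Since $|V|\le l$, Lemma 2 shows that $V$ was created no later than list presentation $l\le x-1$. □

*Note:* After list presentation $l$, subset templates of $I$ are neither created nor destroyed, and $I$ always selects a largest one. If ties are broken by a fixed ordering of the nodes, the same node therefore codes $I$ from then on. Theorem 1 itself holds for every way of breaking ties.

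The four properties of learning listed in the 1990 paper are now all established. Properties P1 and P2 are T1 and T2. Properties P3 and P4 say that, in list presentations $\ge x$, no template of size $x-1$ is created and none of size $x$ is destroyed. Both are immediate from Lemma 2.

As a byproduct, the same reasoning bounds the learning time of the whole list in terms of the vigilance. Call $\lceil\rho|I|\rceil$ the *threshold* of $I$.

**Theorem 2.** *Assume A1–A4, and let $t_1<\dots<t_q$ be the distinct thresholds of the patterns in the list. After list presentation $n$, a pattern with threshold $t_n$ always has direct access to a subset template. Hence, after $q$ list presentations, no template changes and every pattern has direct access to a stable template.*

**Proof.** Let $I$ have threshold $t_n$, and assume the first assertion for all smaller indices. In list presentations $\ge n$, only patterns with threshold at least $t_n$ create templates, and by (2.2) these templates have size at least $t_n\ge\rho|I|$. The node that codes $I$ in list presentation $n$ therefore satisfies (2.2) from then on, and Lemma 1 applies. The second assertion follows because coding by a subset template changes nothing. □

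Patterns of equal size have equal thresholds, and every threshold lies between $1$ and $\lceil\rho(M-1)\rceil$. For a list with $m$ distinct sizes, this gives

$$q\le\min\{\,m,\ \lceil\rho(M-1)\rceil\,\}.$$

Under A1–A4, Theorem 2 thus contains both the bound $M-1$ of the 1990 paper and the bound $m$ of the 1991 paper.

## 4 Conclusion

Under assumptions A1–A4, the convergence theorem for ART1 rests on two facts. A pattern that has an acceptable subset template changes nothing, and a pattern never leaves a template smaller than its own vigilance test allows. Together they raise the lower bound on the size of new templates by one with each list presentation. Both parts of the theorem follow from this bound, for every order of presentation and every way of breaking ties.
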